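\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\msg}{msg}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\lev}{lev}

\title{Amortizing the Communication Cost of Simulating\\ the Weisfeiler-Lehman Test with Graph Neural Networks}
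\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Aamand et al.\ showed that a randomized Graph Neural Network (GNN) can carry out each iteration of the Weisfeiler-Lehman (WL) test on an $n$-node graph with $O(\log n)$-bit messages, and that the first two iterations already cost $\Omega(\log n)$ bits. We ask whether this cost has to be paid again in every iteration.

It does not. We construct a GNN with messages of $O(\sqrt{\log n\log\log n})$ bits that, with high probability, makes every distinction of $T$ WL iterations within $O(T+\sqrt{\log n/\log\log n})$ rounds, for every $T$. In particular, $\sqrt{\log n/\log\log n}$ iterations cost asymptotically no more communication than two. We also show that the cost per iteration cannot be made constant. It is $\Omega(\log\log n)$ for every aggregation function, and $\Omega(\sqrt{\log n})$ for GNNs that add up binary messages without decoding them. For the latter class we give an upper bound of $O(\log n/\log\log n)$.
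\end{abstract}

\section{Introduction}\label{sec:intro}

A message passing Graph Neural Network (GNN) works in rounds. In each round every node sends a message to its neighbors, aggregates the messages it receives by a symmetric function, and updates its state. Such networks distinguish exactly the nodes and graphs that the Weisfeiler-Lehman (WL) test distinguishes~\cite{WL68,XHLJ19,MRF19}.

Aamand et al.~\cite{ACI22} made this equivalence quantitative. They gave a GNN with random weights that performs one WL iteration per round, using messages of $O(\log n)$ bits and networks with $\polylog(n)$ parameters. They also proved that, on a certain forest of stars, any protocol that recovers the outcome of two iterations sends $\Omega(\log n)$ bits over some edge. This determines the message size of a GNN that keeps exact pace with the test.

However, the test can run for as many as $n-1$ iterations~\cite{KM20}, and the expressive power of a GNN depends only on its final states. A network may well fall a few rounds behind. For $T$ iterations, the construction of~\cite{ACI22} sends $\Theta(T\log n)$ bits over each edge, whereas the star argument still gives only $\Omega(\log n)$. This leads to a direct sum question:

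\begin{center}
\emph{Do $T$ iterations of the WL test require $\Omega(T\log n)$ bits per edge?}
\end{center}

One might expect that they do. The iterations are sequential, each can create polynomially many new colors, and with $o(\log n)$-bit messages a great many of those colors must collide.

\paragraph{Our Results.}

\begin{table}[t]
\caption{GNNs that match $T$ iterations of the WL test on $n$-node graphs of maximum degree $\Delta$.}
\label{tbl:results}
\centering\small
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
 & Aggregation & Message size & Rounds & Parameters per round\\
\midrule
Aamand et al.~\cite{ACI22} & plain sum & $O(\log n)$ & $T$ & $\polylog(n)$\\
\midrule
Theorem~\ref{thm:first} & plain sum & $O(\log\Delta)$ & $O(T+\log n)$ & $\polylog(n)$\\
Corollary~\ref{cor:main} & decode, then sum & $O(\sqrt{\log n\log\log n})$ & $O(T+\sqrt{\log n})$ & $n^{o(1)}$\\
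Corollary~\ref{cor:plain} & plain sum & $O(\log n/\log\log n)$ & $O(T+\log^{1/3}n)$ & $n^{o(1)}$\\
\midrule
Theorem~\ref{thm:lower}(a)\textsuperscript{*} & plain sum & $\Omega(\sqrt{\log n})$ & $O(T)$ & any\\
Theorem~\ref{thm:lower}(b)\textsuperscript{*} & any & $\Omega(\log\log n)$ & $O(T)$ & any\\
\bottomrule
\end{tabular}}

\smallskip
{\footnotesize\textsuperscript{*} Lower bounds, for $4\le T\le n^{1-\varepsilon}$.}
\end{table}

We answer the question in the negative (see Table~\ref{tbl:results}). Our main result is a GNN with constant slowdown whose total communication per edge is
\[
O\big(T\sqrt{\log n\log\log n}+\log n\big)\ \text{bits}.
\]
On every graph, with high probability, it simultaneously separates all pairs of nodes that $T$ iterations separate. It never separates two nodes that the test cannot. Its weights are drawn independently of the graph, its states have $O(\log n)$ bits, and it uses no node identifiers, port numbers or global readout. The factor multiplying $T$ in the number of rounds can be brought arbitrarily close to $1$.

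This GNN decodes each incoming message into a vector before summing. In~\cite{ACI22} the binary messages are summed as they are, and we call such networks \emph{plain-sum} GNNs. The answer is negative for them too, since $O(\log n/\log\log n)$ bits per iteration suffice. On graphs of maximum degree $\Delta$, so do $O(\log\Delta)$ bits.

In the other direction, we construct graphs on which plain-sum GNNs need $\Omega(T\sqrt{\log n})$ bits per edge, and arbitrary GNNs need $\Omega(T\log\log n)$. These bounds hold for every choice of weights, with no limit on memory or network size.

We do not determine the exact cost per iteration in either model. Up to constant factors it lies between $\log\log n$ and $\sqrt{\log n\log\log n}$ in general, and between $\sqrt{\log n}$ and $\log n/\log\log n$ for plain sums. Also, our main construction uses networks of size $n^{o(1)}$ rather than $\polylog(n)$.

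\paragraph{Related work.}
Besides~\cite{ACI22}, the closest work is that of Cui et al.~\cite{CGWS26}, who study trade-offs between depth, bandwidth and randomness for a \emph{single} WL iteration. Their one-round randomized simulation also uses $\Theta(\log n)$-bit messages. Amir et al.~\cite{AGA23} and Bravo et al.~\cite{BKR24} reduce the feature vector to one real number, but this saves dimension rather than bits. Loukas~\cite{Lou20} derived depth-width trade-offs for other graph problems from distributed computing. Our model is the multiset-broadcast model of Hella et al.~\cite{HJK15} with shared randomness, and Rybicki et al.~\cite{RVZ26} study its deterministic version with $O(\log n)$-bit messages on random graphs. We know of no earlier simulation that uses $o(\log n)$ bits per iteration on worst-case graphs for general $T$.

Feder et al.~\cite{FKNN95} showed that amortization helps for independent equality tests. In our setting the inputs of each iteration are the outputs of the previous one. The analysis of our first construction is a delay sequence argument, in the style of packet routing~\cite{Upf84} and of coding for noisy networks~\cite{RS94}, where an overhead of $\log\Delta$ also appears. We credit the other tools where we use them.

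\subsection{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
Throughout, $G=(V,E)$ is a simple undirected graph on $n$ nodes and $n$ is sufficiently large. The set of neighbors of $v$, not including $v$, is $\cN(v)$. We write $\{\!\{\cdot\}\!\}$ for multisets and $[q]=\{0,\dots,q-1\}$. Logarithms are binary, and $B=\lceil\log n\rceil$. We fix a constant $c\ge1$ and aim for failure probability $n^{-c}$. Implicit constants may depend on $c$.

\paragraph{GNNs.}
All nodes start in the same state $h_v^{(0)}$. In round $t\ge1$, a GNN with $b$-bit messages computes
\[
m_v^{(t)}=\msg^{(t)}\big(h_v^{(t-1)}\big)\in\{0,1\}^b,\qquad
h_v^{(t)}=\phi^{(t)}\Big(h_v^{(t-1)},\,f^{(t)}\big(\{\!\{m_w^{(t)}:w\in\cN(v)\}\!\}\big)\Big).
\]
The functions $\msg^{(t)},f^{(t)},\phi^{(t)}$ may be random, but all nodes share them. The GNN is \emph{plain-sum} if $f^{(t)}$ is the coordinatewise sum over the integers. In $R$ rounds it sends $Rb$ bits over each edge in each direction.

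\paragraph{Weisfeiler-Lehman (WL) Test.}
A \emph{coloring} is any function on $V$. It \emph{separates} two nodes if it takes different values on them, and it \emph{refines} another coloring if it separates every pair that the other does. Two colorings are \emph{equivalent} if each refines the other. For colorings $\chi$ and $g$, define
\[
\step(\chi,g)(v)=\big(\chi(v),\{\!\{g(w):w\in\cN(v)\}\!\}\big),\qquad W(\chi)=\step(\chi,\chi).
\]
The WL test computes $W^T(\chi_0)$ for $T=1,2,\dots$, where $\chi_0$ is constant. The partition is stable after $n$ iterations, so we assume $T\le n$. If $\chi'$ refines $\chi$, then $W(\chi')$ refines $W(\chi)$.

The \emph{level} $\lev_\chi(u,v)$ is the least $\ell\ge0$ such that $W^\ell(\chi)$ separates $u$ and $v$, or $\infty$ if there is none. Refining $\chi$ never increases a level.

\paragraph{Simulating WL with Delay.}
\begin{definition}[Matching the WL Test]\label{def:match}
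A run of a GNN on $G$ \textbf{matches $T$ iterations in $R$ rounds} if the coloring $h^{(R)}$ refines $W^T(\chi_0)$.
\end{definition}

By induction, $W^R(\chi_0)$ refines $h^{(R)}$ for every GNN and every choice of weights. So if the test is stable after $T$ iterations, a run that matches $T$ iterations outputs \emph{exactly} the stable partition. Applied to a disjoint union, the definition also covers graph isomorphism testing: two graphs that $T$ iterations distinguish get different multisets of final states.

\paragraph{Fingerprints.}
Both of our constructions use the following combine function, which is the linear hash of~\cite{ACI22}. Let $F$ be a prime with $n^{c+5}<F=O(n^{c+5})$, and let $\kappa=\lceil\log F\rceil$. A state is an element of $[F]$, written with $\kappa$ bits. The aggregate $S_v^{(t)}$ will be a vector of $O(\log n)$ integers between $0$ and $n$. We concatenate it with the bits of $h_v^{(t-1)}$, take the inner product with a fresh uniformly random vector over $[F]$, and reduce modulo $F$ to get $h_v^{(t)}$.

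Two distinct inputs collide with probability $1/F$. Our GNNs run for at most $n^2$ rounds, so with probability at least $1-n^{-c-1}$,
\begin{equation}\label{eq:fingerprint}
h^{(t)}\text{ is equivalent to }\big(h^{(t-1)},S^{(t)}\big)\text{ in every round }t.
\end{equation}

\subsection{Overview of Our Techniques}\label{sec:overview}

By~\eqref{eq:fingerprint}, two nodes that have been separated stay separated. A collision between short messages therefore only postpones a distinction, and the sender tries again in the next round with a fresh hash. The task is to bound how these delays accumulate.

\paragraph{Construction 1 (Section~\ref{sec:first}).}
If a pair is still unseparated long after the test would have separated it, the delay can be traced back along a chain of pairs of neighbors that suffered many collisions. Each step of the chain has at most $\Delta^2$ choices, so $O(\log\Delta)$ bits per iteration make all such chains unlikely. On dense graphs this saves nothing.

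\paragraph{Construction 2 (Section~\ref{sec:second}).}
On a dense graph, almost every color collides with many others in every round. We show that very few of these collisions matter to any given pair. For a pair of level $\ell$, at most $B^{2\ell}$ pairs of message values are \emph{critical}, meaning that merging them would delay it. This holds for \emph{every} assignment of messages, so it continues to hold while we shrink the message alphabet one random merge at a time. The probabilities of hitting a critical pair telescope, and $b$-bit messages lower the level by one except with probability about $B^{2\ell}/2^b$.

This bound is useful only up to level $D\approx b/\log\log n$, so we analyze the run in phases of $D$ iterations. A typical pair finishes a phase in $D$ rounds, and $O(\log n/b)$ further rounds let all pairs catch up. The $\log n$ bits needed for a union bound are thus paid once per phase. An iteration costs $O(b+(\log n)/D)$ bits, which is smallest for $b\approx\sqrt{\log n\log\log n}$.

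\section{First Construction: Graphs of Small Degree}\label{sec:first}

We use the following property of $\varepsilon$-biased sample spaces, with $\varepsilon=1/3$.

\begin{fact}[{\cite[Section 3]{ACI22}}]\label{fact:biased}
There is a distribution over vectors $a\in\{0,1\}^F$ such that $\BP[\langle a,z\rangle=0]\le2/3$ for every nonzero $z\in\Z^F$, and the map $i\mapsto a_i$ is computed by a ReLU network with $\polylog(F)$ parameters.
\end{fact}

\paragraph{Implementation of Neural Network.}
Let $1\le b\le B$. In each round we draw $a^1,\dots,a^b$ independently from this distribution. A node in state $h$ sends $(a^1_h,\dots,a^b_h)$. Each node sums its incoming messages and updates its fingerprint. This is the second construction of~\cite{ACI22}, except that the messages are shorter and each node retains its state.

\paragraph{Correctness of Construction.}
\begin{lemma}\label{lem:chain}
Let $G$ have maximum degree at most $\Delta$, and let $R\ge T$. The probability that~\eqref{eq:fingerprint} holds but the run fails to match $T$ iterations in $R$ rounds is at most $n^2(9\Delta^2)^T(3/4)^{b(R-T)}$.
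\end{lemma}

\begin{proof}
Say that a pair of nodes \emph{misses} in round $t$ if their multisets of neighboring states at time $t-1$ differ, but their sums in round $t$ agree. Given the earlier rounds, a fixed pair misses with probability at most $\delta=(2/3)^b$, by Fact~\ref{fact:biased}.

Suppose that~\eqref{eq:fingerprint} holds and that some pair $\pi_R$ with $\lev_{\chi_0}(\pi_R)\le T$ has equal states at time $R$. We construct pairs $\pi_{R-1},\dots,\pi_0$ of finite level such that $\pi_t$ has equal states at time $t$. Let $\pi_t=(u,v)$ with $t\ge1$, and let $k=\lev_{\chi_0}(u,v)\ge1$. By~\eqref{eq:fingerprint}, $u$ and $v$ have equal states at time $t-1$ and equal sums in round $t$. If the pair misses in round $t$, set $\pi_{t-1}=\pi_t$. Otherwise some bijection $\cN(u)\to\cN(v)$ preserves the states at time $t-1$. It cannot preserve $W^{k-1}(\chi_0)$, since $u$ and $v$ are first separated in iteration $k$. Hence it matches up two nodes of level at most $k-1$. We take them as $\pi_{t-1}$ and call round $t$ a \emph{move}.

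Every move lowers the level, so there are $j\le T$ moves. There are at most $n^2\binom Rj\Delta^{2j}$ ways to choose the sequence and its $j$ moves. For each choice, the other $R-j$ rounds are all misses with probability at most $\delta^{R-j}$. The total probability is at most
\[
n^2\sum_{j\le T}\binom Rj\Delta^{2j}\delta^{R-j}
\le n^2\Big(\frac{8\Delta^2}{\delta}\Big)^{T}\sum_{j=0}^R\binom Rj\Big(\frac\delta8\Big)^j\delta^{R-j}
= n^2(9\Delta^2)^T\Big(\frac{9\delta}{8}\Big)^{R-T}.
\]
Finally, $9\delta/8\le(3/4)^b$.
\end{proof}

\paragraph{Complexity of the GNN.}
The message function consists of $b$ networks from Fact~\ref{fact:biased}, and the fingerprint needs $O(\log^2n)$ parameters (Appendix~\ref{app:relu}). Choosing $R$ so that the bound of Lemma~\ref{lem:chain} is at most $n^{-c-1}$ gives the following.

\begin{theorem}\label{thm:first}
For every $1\le b\le B$ there is a plain-sum GNN with $b$-bit messages and $\polylog(n)$ parameters per round with the following property. For $2\le\Delta\le n$, on every $n$-node graph of maximum degree at most $\Delta$, with probability at least $1-n^{-c}$ it matches $T$ iterations in $T+O\big((T\log\Delta+\log n)/b\big)$ rounds.
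\end{theorem}

\section{Second Construction: All Graphs via Random Merging}\label{sec:second}

Let $b$ be an integer with $16\log B\le b\le\log n$, and identify messages with elements of $[q]$, where $q=2^b$. We need a way to compress a state into a message, and a way to sum messages without losing information.

\begin{definition}[Merging Table]\label{def:table}
Start with the $2q$ elements of $[q]\times\{0,1\}$ as singleton blocks. Repeatedly merge a uniformly random pair of blocks until $q$ blocks remain, and number these in the order of their least elements. The resulting random map $[q]\times\{0,1\}\to[q]$ is a \textbf{merging table}.
\end{definition}

This is Kingman's coalescent~\cite{Kin82}, stopped halfway. Our analysis of it resembles that of Karger's contraction algorithm~\cite{Kar93}. For summing we use the next lemma, proved in Appendix~\ref{app:decoder}.

\begin{lemma}\label{lem:decoder}
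For every integer $\sigma\ge2$ there is a random map $\psi:[q]\to\{0,1\}^k$, with $k=\sigma b+\lceil 2(c+5)\log n/\log\sigma\rceil$, such that $\BP\big[\sum_{a\in[q]} z_a\psi(a)=0\big]\le n^{-c-5}$ for every nonzero $z\in\Z^q$.
\end{lemma}

\paragraph{Implementation of Neural Network.}
In each round we draw fresh independent merging tables $\tau_1,\dots,\tau_\kappa$, and a fresh decoder $\psi$ from Lemma~\ref{lem:decoder} with $\sigma=2$.
\begin{enumerate}[leftmargin=*]
\item A node whose state has bits $\beta_1,\dots,\beta_\kappa$ sets $\alpha_0=0$ and computes $\alpha_i=\tau_i(\alpha_{i-1},\beta_i)$ for $i=1,\dots,\kappa$. It sends $\alpha_\kappa\in[q]$.
\item Each node $v$ aggregates its incoming messages as $S_v^{(t)}=\sum_{w\in\cN(v)}\psi\big(m_w^{(t)}\big)$.
\item Each node updates its fingerprint as in Section~\ref{sec:prel}.
\end{enumerate}
All rounds have the same distribution. The phases below appear only in the analysis.

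\paragraph{Correctness of Construction.}
Regard a finite family $\cH$ of functions on $V$ as the coloring $v\mapsto(h(v))_{h\in\cH}$. Call a vector $\mu\in\R^V$ \emph{visible} to a coloring if its sum over some color class is nonzero. A vector that is visible to a coloring is visible to all of its refinements. A coloring separates $u$ and $v$ exactly when $\one_u-\one_v$ is visible to it. For $f:V\to\R$, write $Af(v)=\sum_{w\in\cN(v)}f(w)$.

The first lemma says that any one distinction made by the test depends on few input features. Its base case is the standard halving argument for witness sets (see~\cite{KLRS96}). The induction is in the spirit of the description of WL by tree homomorphism counts~\cite{Dvo10,DGR18}.

\begin{lemma}\label{lem:witness}
If $\mu$ is visible to $W^\ell(\cH)$, then it is visible to $W^\ell(\cH')$ for some $\cH'\subseteq\cH$ with $|\cH'|\le B^{\ell+1}$.
\end{lemma}

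\begin{proof}
First let $\ell=0$. Start with the set of classes of $\cH$ on which $\mu$ has nonzero sum. While at least two classes remain, pick a function in $\cH$ that is not constant across them, and keep only those on which it takes its least frequent value. Each step keeps at least one class and at most half of them, so after at most $B$ steps one class is left. The nodes on which the picked functions take the picked values form a union of classes of $\cH$, exactly one of which has nonzero sum. Hence $\mu$ is visible to the picked functions.

Now let $\ell\ge1$ and $\chi=W^{\ell-1}(\cH)$. Let $\cF$ consist of the indicator functions of the classes of $W^{\ell-1}(\cH'')$, over all $\cH''\subseteq\cH$ with $|\cH''|\le B^\ell$. These functions are constant on the classes of $\chi$. By the induction hypothesis, a vector orthogonal to $\cF$ is not visible to $\chi$. Thus $\cF$ spans the space of all functions that are constant on the classes of $\chi$. It follows that the family $\{f,Af:f\in\cF\}$ is equivalent to $W(\chi)$.

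By the base case, $\mu$ is visible to a subfamily with at most $B$ members. Each member is $f$ or $Af$ for an $f$ that comes from some $\cH''$. Let $\cH'$ be the union of these at most $B$ sets $\cH''$. Each such $f$ is constant on the classes of $W^{\ell-1}(\cH')$, so both $f$ and $Af$ are constant on the classes of $W^\ell(\cH')$. Therefore $\mu$ is visible to $W^\ell(\cH')$.
\end{proof}

Lemma~\ref{lem:witness} applies to every family that describes a given partition. We now apply it to two different descriptions of the same multisets.

\begin{lemma}\label{lem:critical}
Let $\chi$ be a coloring, let $g:V\to\Sigma\times Y$ for finite sets $\Sigma$ and $Y$, and suppose that $W^{\ell-1}(\step(\chi,g))$ separates $u$ and $v$. For distinct $a,a'\in\Sigma$, let $g_{aa'}$ be obtained from $g$ by identifying $a$ with $a'$ in the first coordinate. Call $\{a,a'\}$ \emph{critical} if $W^{\ell-1}(\step(\chi,g_{aa'}))$ does not separate $u$ and $v$. Then at most $B^{2\ell}$ pairs are critical.
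\end{lemma}

\begin{proof}
For $x\in\Sigma$ and $y\in Y$, let $N_{x,y}(w)$ be the number of neighbors of $w$ on which $g$ equals $(x,y)$, and let $N_y=\sum_xN_{x,y}$. The coloring $\step(\chi,g_{aa'})$ determines $\chi$, every $N_y$, and every $N_{x,y}$ with $x\notin\{a,a'\}$.

The family consisting of $\chi$ and all $N_{x,y}$ is equivalent to $\step(\chi,g)$. By Lemma~\ref{lem:witness}, it has a subfamily $\cH'$ of size at most $B^\ell$ such that $W^{\ell-1}(\cH')$ separates $u$ and $v$. Let $\Sigma^*$ be the set of $x$ for which some $N_{x,y}$ lies in $\cH'$. If $a,a'\notin\Sigma^*$, then $\step(\chi,g_{aa'})$ refines $\cH'$, so $\{a,a'\}$ is not critical. Thus every critical pair meets $\Sigma^*$, and $|\Sigma^*|\le B^\ell$.

Next fix $a\in\Sigma$, and consider the family consisting of $\chi$, all $N_y$, and all $N_{x,y}$ with $x\ne a$. It is also equivalent to $\step(\chi,g)$, because $N_{a,y}$ can be recovered by subtraction. Lemma~\ref{lem:witness} again gives a subfamily of size at most $B^\ell$. Let $\Sigma_a\subseteq\Sigma\setminus\{a\}$ be the set of $x$ for which some $N_{x,y}$ lies in it. If $a'\notin\Sigma_a$, then $\step(\chi,g_{aa'})$ refines this subfamily, so $\{a,a'\}$ is not critical. Thus each $a$ lies in at most $B^\ell$ critical pairs, and the lemma follows.
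\end{proof}

\begin{lemma}\label{lem:progress}
Fix the states $\chi=h^{(t-1)}$ and a pair with $1\le\ell=\lev_\chi(u,v)<\infty$. With probability at least $1-\kappa B^{2\ell}/q$ over the merging tables of round $t$, the level of the pair with respect to $\step(\chi,m^{(t)})$ is at most $\ell-1$.
\end{lemma}

\begin{proof}
Call a coloring $g$ \emph{good} if $W^{\ell-1}(\step(\chi,g))$ separates $u$ and $v$. In the notation of Step~1, let $g_i$ color each node by $(\alpha_i,\beta_{i+1},\dots,\beta_\kappa)$. Then $g_0$ is equivalent to $\chi$ and so is good, while $g_\kappa=m^{(t)}$.

View $g_{i-1}$ as having first coordinate $(\alpha_{i-1},\beta_i)$ and second coordinate $(\beta_{i+1},\dots,\beta_\kappa)$. It is turned into $g_i$ by performing the merges of $\tau_i$ on the first coordinate, one at a time. Condition on all earlier merges, and suppose that $j$ blocks remain and the current coloring is good. By Lemma~\ref{lem:critical}, with $\Sigma$ the current set of blocks, the next merge destroys goodness with probability at most $B^{2\ell}/\binom j2$. Since
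\[
\sum_{j=q+1}^{2q}\binom j2^{-1}=2\Big(\frac1q-\frac1{2q}\Big)=\frac1q,
\]
the probability that goodness is first lost within table $i$ is at most $B^{2\ell}/q$. Summing over the $\kappa$ tables completes the proof.
\end{proof}

It remains to pass from one pair of small level to all pairs of all levels. Set
\[
D=\Big\lfloor\frac{b}{8\log B}\Big\rfloor\qquad\text{and}\qquad J=\Big\lceil\frac{4(c+5)\log n}{b}\Big\rceil .
\]

\begin{lemma}\label{lem:phases}
With probability at least $1-n^{-c}$, for all $T\le n$ simultaneously, the run matches $T$ iterations in $T+\lceil T/D\rceil J$ rounds.
\end{lemma}

\begin{proof}
Fewer than $n^2$ rounds are involved. Apply Lemma~\ref{lem:decoder} to the difference of the message histograms of each pair of nodes in each round. Together with~\eqref{eq:fingerprint}, this shows that with probability at least $1-2n^{-c-1}$,
\begin{equation}\label{eq:faithful}
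h^{(t)}\text{ is equivalent to }\step\big(h^{(t-1)},m^{(t)}\big)\text{ in every round }t.
\end{equation}

Say that a pair \emph{stalls} in round $t$ if its level with respect to $h^{(t-1)}$ lies between $1$ and $D$, and its level with respect to $\step(h^{(t-1)},m^{(t)})$ is no smaller. We have $B^{2D}\le2^{b/4}$, and $\kappa\le B^4\le2^{b/4}$ for large $n$. By Lemma~\ref{lem:progress}, a fixed pair therefore stalls with probability at most $2^{-b/2}$, given any outcome of the earlier rounds.

Divide the rounds into consecutive \emph{phases} of $D+J$ rounds. Since $D\le\log n$ and $b\ge4$, the probability that a fixed pair stalls at least $J$ times in a fixed phase is at most
\[
\binom{D+J}{J}2^{-bJ/2}\le 2^D\,2^{J-bJ/2}\le n\,2^{-bJ/4}\le n^{-c-4}.
\]
Take a union bound over all pairs and the first $n$ phases. With probability at least $1-3n^{-c-1}\ge1-n^{-c}$, property~\eqref{eq:faithful} holds and no pair stalls $J$ times in any of these phases. Assume this from now on.

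By~\eqref{eq:faithful}, the level of a pair with respect to the current states never increases. If it lies between $1$ and $D$, it drops in every round in which the pair does not stall. Suppose that after $j$ phases the states refine $W^{jD}(\chi_0)$, which is true for $j=0$. Let $1\le i\le D$. A pair separated by $W^{jD+i}(\chi_0)$ has level at most $i$ with respect to these states, so its level reaches $0$ within the next $i+J$ rounds. Hence the run matches $jD+i$ iterations in $jD+i+(j+1)J$ rounds. The case $i=D$ continues the induction.
\end{proof}

\paragraph{Complexity of the GNN.}
A round uses $\kappa=O(\log n)$ tables with $2q$ entries each, one table whose $q$ entries have $O(\log n)$ bits, and one fingerprint. Appendix~\ref{app:relu} implements these by ReLU networks with $O(q\log n)$ parameters in total. Since $D=\Theta(b/\log\log n)$ and $J=O(\log n/b)$, we obtain our main theorem.

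\begin{theorem}\label{thm:main}
For every integer $b$ with $16\log B\le b\le\log n$ there is a GNN with $b$-bit messages and $O(\log n)$-bit states with the following property. On every $n$-node graph, with probability at least $1-n^{-c}$, for all $T\le n$ it matches $T$ iterations in
\[
T+O\Big(\frac{T\log n\log\log n}{b^2}+\frac{\log n}{b}\Big)
\]
rounds. Each round is computed by ReLU networks of depth $O(\log n)$ with $O(2^b\log n)$ parameters, all of which are $O(\log n)$-bit integers.
\end{theorem}

Taking $b=\lceil\gamma\sqrt{\log n\log\log n}\,\rceil$ for a large enough constant $\gamma$ gives the bound stated in the introduction.

\begin{corollary}\label{cor:main}
For every fixed $\varepsilon>0$, a GNN with $O(\sqrt{\log n\log\log n})$-bit messages and $n^{o(1)}$ parameters per round matches $T$ iterations in $(1+\varepsilon)T+O(\sqrt{\log n/\log\log n})$ rounds, with probability at least $1-n^{-c}$. It sends $O(T\sqrt{\log n\log\log n}+\log n)$ bits over each edge.
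\end{corollary}

With the lower bound of~\cite{ACI22}, this shows that the optimal number of bits per edge is $\Theta(\log n)$ throughout the range $2\le T\le\sqrt{\log n/\log\log n}$.

\begin{corollary}\label{cor:plain}
A plain-sum GNN with $O(\log n/\log\log n)$-bit messages and $n^{o(1)}$ parameters per round matches $T$ iterations in $(1+o(1))T+O(\log^{1/3}n)$ rounds, with probability at least $1-n^{-c}$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:phases} does not depend on $\sigma$. Take $b=\lfloor\log^{2/3}n\rfloor$ and $\sigma=\lceil\log^{1/4}n\rceil$. Then the values of $\psi$ have $O(\log^{11/12}n+\log n/\log\log n)=O(\log n/\log\log n)$ bits. Let each node send $\psi(\alpha_\kappa)$ in place of $\alpha_\kappa$. The states are unchanged, and the aggregation becomes a plain sum.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

On graphs of bounded degree, Theorem~\ref{thm:first} needs only $O(T+\log n)$ bits per edge. This is impossible on general graphs.

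\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$ and let $4\le T\le n^{1-\varepsilon}$. Suppose that, on every $n$-node graph, a GNN with $b$-bit messages matches $T$ iterations in $R$ rounds with positive probability.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the GNN is plain-sum, then $Rb=\Omega(T\sqrt{\log n})$.
\item For any aggregation function, $R=\Omega\Big(T+T\sqrt{\log n/(b2^b)}\Big)$. In particular $Rb=\Omega(T\log\log n)$, and $R=O(T)$ requires $b\ge(1-o(1))\log\log n$.
\end{enumerate}
\end{theorem}

We describe the two ingredients here and give the proof in Appendix~\ref{app:lower}.

\paragraph{Delaying One Distinction.}
Suppose that a node has $x_i$ neighbors in the $i$th of $d$ classes. While each class sends $s$ bits, a plain-sum node learns only $Lx$, for some $L\in\{0,1\}^{s\times d}$. For $d=4s+1$ we find two different multisets of $2^{O(s^2)}$ vectors whose images agree under \emph{every} such $L$. Two nodes whose neighborhoods realize these multisets stay together until more than $s$ bits have been sent, whatever the weights. The gadget fits in the graph for $s=\Theta(\sqrt{\log n})$.

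\paragraph{Making the Delays Add Up.}
We chain $\Omega(T)$ gadgets. The $d$ classes of each gadget are indistinguishable until the two output nodes of the preceding gadget have been separated. Bits that they send earlier are therefore useless.

\appendix

\section{Omitted Proofs of Sections~\ref{sec:first} and~\ref{sec:second}}

\subsection{Implementation via ReLU Networks}\label{app:relu}

Write $y_+=\mathrm{ReLU}(y)$. For integers $y$,
\[
\one[y\ge0]=(y+1)_+-y_+\qquad\text{and}\qquad\one[y=0]=(y+1)_+-2y_++(y-1)_+ .
\]

The inner product in a fingerprint is one linear layer, and its value $y$ is a nonnegative integer with $O(\log n)$ bits. For $j$ running down from $O(\log n)$ to $0$, replace $y$ by $y-2^jF\cdot\one[y\ge2^jF]$. This leaves $y\bmod F$. The same procedure with $1$ in place of $F$ then extracts its bits. There are $O(\log n)$ layers, and each carries forward $O(\log n)$ nonnegative values, so there are $O(\log^2n)$ parameters.

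A table $\tau$ on $[N]$ is computed as $\sum_{i\in[N]}\tau(i)\cdot\one[y=i]$, using $O(N)$ units. A merging table, applied to $y=2\alpha_{i-1}+\beta_i$, therefore needs $O(q)$ parameters. The decoder needs $O(q\log n)$. Carrying the state bits past the $\kappa$ tables takes $O(\log^2n)$ more. Since $q\ge\log n$, a round of the second construction has $O(q\log n)$ parameters and depth $O(\log n)$. All weights are integers of absolute value $n^{O(1)}$.

\subsection{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}

Let $\psi=(\psi_1,\psi_2)$. Choose $\psi_1(0),\dots,\psi_1(q-1)\in\{0,1\}^{\sigma b}$ greedily, so that none is a sum modulo $2$ of at most $\sigma-1$ earlier ones. This is possible because there are at most $q^{\sigma-1}<2^{\sigma b}$ such sums, counting the empty one. Any $\sigma$ or fewer of these vectors are linearly independent modulo $2$, and hence over the rationals. So $\sum_az_a\psi_1(a)\ne0$ whenever $z\neq0$ has at most $\sigma$ nonzero entries.

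Let $\psi_2$ be a uniformly random map into strings of $\lceil2(c+5)\log n/\log\sigma\rceil$ bits. The Littlewood-Offord inequality of Erd\H{o}s~\cite{Erd45} states that if $z$ has $j$ nonzero entries and $\xi$ is a uniformly random $0/1$ vector, then
\[
\BP[\langle\xi,z\rangle=0]\le2^{-j}\binom{j}{\lfloor j/2\rfloor}\le j^{-1/2}.
\]
If $j>\sigma$, the coordinates of $\sum_az_a\psi_2(a)$ thus vanish independently, each with probability at most $\sigma^{-1/2}$. They all vanish with probability at most $n^{-c-5}$. \qed

\section{Lower Bounds}\label{app:lower}

Let $s$ and $\rho$ be positive integers with $\rho\le2^s$. Here $s$ will bound the number of bits that a class sends in a window of rounds, and $\rho$ the number of linear measurements that a receiver obtains. Set
\[
d=4\rho+1,\qquad M=2^{5s+5}\rho^2,\qquad X=\Big\{x\in\Z_{\ge0}^d:\ \sum_ix_i=M\Big\}.
\]
Since $M\le2^{7s+5}$, we have $|X|\le(M+1)^{4\rho}=2^{O(\rho s)}$. Fix a nonempty family $\cL$ of at most $2^{sd}$ matrices in $\{0,1\}^{\rho\times d}$.

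\subsection{Sets with Equal Projections}

Pairs of point sets with equal projections are called switching components in discrete tomography~\cite{MPS08,AL15}. We adapt the pigeonhole method used in that area.

\begin{lemma}\label{lem:switching}
There is a nonzero $\mu:X\to\{-1,0,1\}$ such that $\sum_{x:\,Lx=y}\mu(x)=0$ for all $L\in\cL$ and all $y$. In particular, $\sum_x\mu(x)=0$.
\end{lemma}

\begin{proof}
For $x\in X$ we have $Lx\in\{0,\dots,M\}^\rho$, so at most $2^{sd}(M+1)^\rho$ pairs $(L,y)$ matter. Since $|X|=\binom{M+4\rho}{4\rho}\ge(M/4\rho)^{4\rho}$ and $d\le5\rho$,
\[
\sqrt{|X|}\ge\Big(\frac{M^2}{16\rho^2}\Big)^{\rho}=\big(2^{5s+1}M\big)^\rho\ge2^{sd}(M+1)^\rho .
\]
For each subset of $X$, list the number of its points with $Lx=y$, for all these pairs. There are at most $(|X|+1)^{\sqrt{|X|}}<2^{|X|}$ possible lists, so two different subsets have the same list. Let $\mu$ be the difference of their indicator functions.
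\end{proof}

\subsection{The Hard Graph}

We describe the graph by \emph{types} and symmetric integer weights between them, all at most $M$. Each type $a$ stands for $M$ nodes $(a,j)$ with $j\in\Z_M$. For each unordered pair of types $a,a'$ of weight $\omega$, we fix an order of the two and join $(a,j)$ to $(a',j),\dots,(a',j+\omega-1)$. Every node of either type then has exactly $\omega$ neighbors of the other. The shift $j\mapsto j+1$ is an automorphism, so all nodes of one type always have the same WL color and the same GNN state.

Let $K\ge1$. We start with the layer $U_0=\{u_0,v_0\}$ and one extra type, joined only to $u_0$ with weight $1$. For $g=1,\dots,K$ we add three layers.
\begin{itemize}[leftmargin=*]
\item Layer $C_g$ has types $c_{g,1},\dots,c_{g,d}$. Type $c_{g,i}$ is joined to $u_{g-1}$ with weight $i$, and to $v_{g-1}$ with weight $d+1-i$.
\item Layer $P_g$ has two types for each $x\in X$, called the \emph{copies} of $x$. Both are joined to $c_{g,i}$ with weight $x_i$, for every $i$.
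\item Layer $U_g$ has types $u_g$ and $v_g$. Of the two copies of $x$, exactly $1+\mu(x)$ are joined to $u_g$ and the other $1-\mu(x)$ to $v_g$, with weight $1$.
\end{itemize}
The graph has at most $K2^{\lambda\rho s}$ nodes, for an absolute constant $\lambda$.

Consecutive layers are joined in a biregular way. With $d'=d(d+1)/2$, the numbers of neighbors are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Node in & Neighbors in previous layer & Neighbors in next layer\\
\midrule
$C_g$ & $d+1$ & $2|X|M/d$\\
$P_g$ & $M$ & $1$\\
$U_g$ & $|X|$ (if $g\ge1$) & $d'$ (if $g<K$)\\
\bottomrule
\end{tabular}
\end{center}
The first row uses the symmetry of $X$ under permutations of coordinates, and the last uses $\sum_x\mu(x)=0$.

\begin{lemma}\label{lem:wl-fast}
The WL test separates $u_K$ and $v_K$ within $3K+1$ iterations.
\end{lemma}

\begin{proof}
We have $d'+1<M+1<|X|$ and $|X|+d'<2|X|M/d$. So the degree, which is known after one iteration, tells apart the three kinds of layers $U$, $C$ and $P$. It also separates $u_0$ from $v_0$.

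Suppose that $u_{g-1}$ and $v_{g-1}$ are separated after iteration $k\ge1$. Then $c_{g,i}$ has exactly $i$ neighbors of the color of $u_{g-1}$, so the types in $C_g$ are pairwise separated after iteration $k+1$. A copy of $x$ then has exactly $x_i$ neighbors of the color of $c_{g,i}$, so copies of different vectors in $P_g$ are separated after iteration $k+2$. Finally, take $x$ with $\mu(x)\ne0$, and count the neighbors whose color is that of a copy of $x$ in $P_g$. The count is $1+\mu(x)$ for $u_g$ and $1-\mu(x)$ for $v_g$, so these two are separated after iteration $k+3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix any realization of a GNN with $b$-bit messages, continued arbitrarily beyond its last round. We treat the two parts together, with the following parameters.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For a plain-sum GNN and any $s\ge1$, let $\rho=s$, $r=\lfloor s/b\rfloor$ and $\cL=\{0,1\}^{s\times d}$. A column records $r$ consecutive messages, padded with zeros.
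\item For an arbitrary GNN and any $r\ge1$, let $s=rb$ and $\rho=r2^b\le2^s$. Let $\cL$ consist of the $2^{sd}$ matrices in which each column is a concatenation of $r$ one-hot vectors of length $2^b$. A column again records $r$ consecutive messages.
\end{enumerate}
In both cases, suppose that column $i$ of $L\in\cL$ records the messages of $c_{g,i}$ in some $r$ rounds. Then $Lx$ determines what a copy of $x$ receives from $C_g$ in each of these rounds: the sum in case~(a), and the multiset in case~(b).

Let $t_g$ be the first time at which $u_g$ and $v_g$ have different states, or $\infty$ if there is none. Call a layer \emph{uniform} at a given time if all its nodes have the same state.

\begin{lemma}\label{lem:uniform}
At every time $t\le t_g$, every layer after $U_g$ is uniform. This holds for any GNN, whatever the parameters of the graph.
\end{lemma}

\begin{proof}
The claim holds at time $0$. Let $1\le t\le t_g$. At time $t-1$ the layer $U_g$ is uniform, and by induction so are all later layers. A node in a later layer has neighbors only in these layers, and their numbers depend only on its own layer. Hence the later layers are uniform at time $t$.
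\end{proof}

\begin{lemma}\label{lem:delay}
For $1\le g\le K$ we have $t_g\ge t_{g-1}+r+1$.
\end{lemma}

\begin{proof}
Write $t^*=t_{g-1}$. If $t^*=\infty$, then $t_g=\infty$ by Lemma~\ref{lem:uniform}. Otherwise let $L\in\cL$ record the messages of $c_{g,1},\dots,c_{g,d}$ in rounds $t^*+1,\dots,t^*+r$. We show by induction on $t\le t^*+r$ that
\begin{enumerate}[label=(\roman*)]
\item the state at time $t$ of a copy of $x$ in $P_g$ depends only on $Lx$, and
\item $u_g$ and $v_g$ have the same state at time $t$.
\end{enumerate}
Both statements hold at time $0$. Let $t\ge1$ and suppose that they hold at all earlier times.

For (i), the previous state of a copy of $x$ depends only on $Lx$. By (ii), all nodes of $P_g$ receive the same message from $U_g$ in round $t$. If $t\le t^*$, then $C_g$ is uniform at time $t-1$ by Lemma~\ref{lem:uniform}, so they also receive the same $M$ messages from $C_g$. If $t>t^*$, the contribution of $C_g$ is determined by $Lx$. In either case the new state depends only on $Lx$.

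For (ii), the message that a copy of $x$ sends in round $t$ depends only on $Lx$, by (i) at time $t-1$. By Lemma~\ref{lem:switching}, for every $y$ the types $u_g$ and $v_g$ have equally many neighbors in $P_g$ with $Lx=y$. So they receive the same multiset of messages from $P_g$. If $g<K$, then $C_{g+1}$ is uniform at time $t-1<t_g$ by Lemma~\ref{lem:uniform}, so they also receive the same $d'$ messages from it. Their previous states agree, and therefore so do their new states.
\end{proof}

We can now finish the proof. Let $K=\lfloor(T-1)/3\rfloor\ge T/6$. If $\lambda\rho s\le\varepsilon\log n$, the graph has at most $n$ nodes, and we pad it with isolated nodes. By Lemma~\ref{lem:wl-fast}, a run that matches $T$ iterations separates $u_K$ and $v_K$. By Lemma~\ref{lem:delay}, it has $R\ge t_K\ge K(r+1)$.

For part~(a), take $s=\lfloor\sqrt{\varepsilon\log n/\lambda}\rfloor$. Then $Rb\ge K(r+1)b\ge Ks=\Omega(T\sqrt{\log n})$.

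For part~(b), Lemma~\ref{lem:uniform} on the graph from part~(a) gives $t_g\ge t_{g-1}+1$ for every GNN, and hence $R\ge K$. Let $r^*=\sqrt{\varepsilon\log n/(\lambda b2^b)}$. If $r^*\ge1$, take $r=\lfloor r^*\rfloor$. Then $\lambda\rho s=\lambda r^2b2^b\le\varepsilon\log n$, so $R\ge K(r+1)\ge Kr^*$. Thus $R\ge K\max\{1,r^*\}$ in all cases, which is the first claim. If $b\ge\frac12\log\log n$, then $Rb\ge Kb=\Omega(T\log\log n)$. Otherwise $Rb\ge Kr^*b=\Omega(T\log^{1/4}n)$. Finally, $R=O(T)$ forces $b2^b=\Omega(\log n)$, and so $b\ge(1-o(1))\log\log n$. \qed

\end{document}
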